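# Age of Information in Long Cascades of Relays with Small Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age of information (AoI) when the single relay of Zhang and Xu's status updating system is replaced by a cascade of $h$ identical relays. The packet generation probability and the success probabilities along the cascade are fixed in $(0,1)$. The direct link is absent or succeeds with probability $O(1/h)$. We determine, up to constant factors, how much average AoI is added when the relays do not preempt. The excess is of order $\sqrt h$ without a buffer, $\sqrt{h\log h}$ with a refreshed buffer of size 1, and $h^{b/(b+1)}$ with a first-in-first-out buffer of fixed size $b\ge2$ whose last place is refreshed. Hence the size 1 buffer, which was observed to improve a single non-preemptive relay, is harmful in every sufficiently long cascade. When there is no direct link, we also prove that the AoI distributions for different buffer sizes become asymptotically disjoint, and that the average AoI of a long buffered cascade is not decreasing in the generation probability.

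## I. Introduction

A monitor far from its source receives status updates through relays. Each relay must decide what to do when an update arrives while an older one is still being retransmitted. It can switch to the new packet, reject it, or store it. The effect of this choice on timeliness is measured by the age of information [1].

Zhang and Xu [2] derived the stationary AoI distribution of a slotted one-relay system under all three choices. In their numerical results preemption gives the smallest average AoI, a refreshed size 1 buffer comes second, and rejection comes last. The three distributions are very close, and all three averages decrease as packets are generated more often. For a single exponential server, the order of the last two choices depends on the load [3].

For many hops, the preemptive case is well understood. Preemption is optimal for memoryless links [4], and the age on a line is a sum of independent terms [5], [6]. Lines with infinite buffers were treated in [7]. Much less is known for non-preemptive nodes with finite storage. The average AoI was computed for two and three queues in [8], [9], and a recursion for the mean peak age of any number of bufferless queues was given in [10]. These works do not give the growth of the average AoI with the length of a non-preemptive finite-storage line.

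In this paper we ask whether the ranking in [2] survives when the relay is repeated $h$ times. It does not. For identical relays, fixed parameters, and a direct link of success probability $O(1/h)$, we prove the orders in Table I.

**Table I. Orders of growth for $h$ non-preemptive relays**

| Buffer size | Throughput scale $r_b(h)$ | Excess AoI over preemption, $\psi_b(h)=h\,r_b(h)$ |
|---|---|---|
| $b=0$ | $h^{-1/2}$ | $\sqrt h$ |
| $b=1$ | $\sqrt{(\log h)/h}$ | $\sqrt{h\log h}$ |
| $b\ge2$ | $h^{-1/(b+1)}$ | $h^{b/(b+1)}$ |

Informally, a packet is discarded only when $b+2$ packets meet, so larger buffers let a denser stream survive. The survivors then wait behind one another at every stage. The logarithm appears because the two gaps among three packets form a planar random walk.

The throughput column has precedents, and we claim no priority for its exponents. Long bufferless loss lines were analyzed by Momčilović and Squillante [11], and critical loading with buffers was studied by Choi and Momčilović [12]. The same decay laws are familiar from multi-particle reactions. See Krapivsky [13] for the logarithm, and Stephenson [14] for a rigorous treatment of independent walks in high dimension. We prove the throughput estimates that our model needs. Our contribution is the AoI column and its consequences.

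The method is to express the AoI through the time needed to drain the cascade. We bound this time from below using the last-passage description of tandem queues [15], which was also applied to erasure lines in [16]. We bound it from above by a Vitali covering argument that needs only the mean packet density.

Section II gives the model. Sections III and IV treat relays without and with buffers, Section V compares the settings, and Section VI concludes. The longer estimates are proved in the appendices.

## II. System Model and Problem Formulation

The system consists of a source, relays $R_1,\dots,R_h$, and a destination. In each slot the source generates a packet with probability $p$ and transmits it once. The destination receives it with probability $P_1$, and $R_1$ receives it with probability $P_2$. A relay that is nonempty at the start of a slot sends its first packet to the next node. This succeeds with probability $P_3$, in which case the relay deletes the packet. A success on the direct link empties all relays. All these trials are independent.

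The AoI at the end of slot $t$ is $t-u+1$, where $u$ is the generation slot of the newest packet received. All relays use the same one of the following settings.

- **Setting P.** A relay holds one packet, and an arriving packet replaces it.
- **Setting 0.** A relay holds one packet, and rejects an arrival if it was occupied at the start of the slot.
- **Setting $b\ge1$.** A relay holds up to $b+1$ packets in order of arrival. If it was full at the start of the slot, an arrival overwrites the last one.

For $h=1$, settings P, 0 and 1 are the three systems of [2]. The empty state is reachable from every state, so the steady state is unique. Let $\Delta_P$ and $\Delta_b$ denote the stationary AoI. Let $\Theta_b$ be the throughput, that is, the rate of successful transmissions of $R_h$.

**Standing assumptions.** The numbers $p,P_2,P_3\in(0,1)$, $b$ and $A\ge0$ are fixed, $0\le P_1\le A/h$, and $h$ is large. Positive constants $c,C$ depend only on the fixed numbers and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

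Put
$$\mu=P_3,\qquad a=pP_1,\qquad \lambda=\frac{p(1-P_1)P_2}{1-a}.$$
Call a slot *quiet* if nothing is delivered on the direct link. In quiet slots, packets reach $R_1$ with probability $\lambda\ge pP_2/2$. For each fixed $K$, the probability $(1-a)^{Kh}$ is bounded away from zero.

Let $S_j(t)$ be the Bernoulli($\mu$) state of the link leaving $R_j$ in slot $t$. Let $N_j(t)$ be the first slot after $t$ in which $S_j=1$. In setting $b\ge0$, the queue lengths in quiet slots obey
$$Q_j(t)=\min\{Q_j(t-1)+D_{j-1}(t),\,b+1\}-D_j(t),\qquad D_j(t)=S_j(t)\mathbf 1\{Q_j(t-1)\ge1\},\tag{1}$$
where $D_0$ is the arrival process. We also use (1) with $b=\infty$ and on infinite lines.

When only counts matter we speak of *particles*, and regard a particle arriving at a full node as *removed*. Particles keep their order and are unaffected by those behind them. We use three facts.

**(F1) Monotonicity.** For $1\le b\le\infty$ and fixed link states, all $Q_j(t)$ and $D_j(t)$ are nondecreasing in the initial state, the arrivals and $b$. This follows from (1) by induction. It fails for $b=0$.

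**(F2) The Hsu–Burke theorem [17].** Let $b=\infty$ and let arrivals be Bernoulli($\theta$), with $\theta<\mu$. In steady state every $D_j$ is a Bernoulli($\theta$) process. The queue lengths at a fixed time are independent, with
$$\Pr\{Q\ge n\}=\frac\theta\mu\left(\frac{\theta(1-\mu)}{\mu(1-\theta)}\right)^{n-1}\le\left(\frac\theta\mu\right)^n,\qquad n\ge1 .$$
In particular, $\mathbb EQ=\theta(1-\theta)/(\mu-\theta)$ and $\mathbb EQ^2\le2/(\mu-\theta)^2$.

**(F3) Particle description.** The Bernoulli($\mu$) variables may be attached to particles instead of links without changing the law. In the absence of removals, a particle at $x$ whose predecessor is at $x'\ge x$ then moves to $\min\{x+S,x'\}$. The gaps between successive particles, listed from the front, obey (1) with $b=\infty$. The moves of the front particle serve as the arrivals.

Start in steady state at time 0 and condition all later slots to be quiet. Call a packet *new* if it is generated after time 0. Let $\sigma$ be the first slot in which a new packet reaches $R_1$. Let $T$, written $T_P$ or $T_b$ according to the setting, be the first slot in which a new packet reaches the destination.

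**Lemma 1.** *In every setting,*
$$\Pr\{\Delta>n\}=(1-a)^n\Pr\{T>n\},\qquad \mathbb E\Delta=\mathbb E\,g(T),\qquad g(x)=\sum_{n=0}^{x-1}(1-a)^n .\tag{2}$$
*For $b\ge1$, $T_b$ is also the first time after $\sigma$ at which the cascade is empty when all arrivals after $\sigma$ are suppressed.*

*Proof.* The AoI at time $n$ exceeds $n$ exactly when slots $1,\dots,n$ are quiet and the cascade has delivered no new packet. This gives (2).

Let $b\ge1$. With later arrivals suppressed, the packet of slot $\sigma$ is never overwritten and is the last to leave. If they are restored, a later packet can only queue behind the foremost new packet, overwrite it in place, or overwrite a packet behind it. None of these changes the motion of the foremost new packet. ∎

The next estimate is proved in Appendix A.

**Proposition 1.** *Let $b\ge0$. If (1) runs on all of $\mathbb Z$ from a shift-invariant random state, then the mean number of particles per node at time $t\ge2$ is at most $Cr_b(t)$. In the cascade, $\Theta_b\le Cr_b(h)$.*

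## III. Age of Information When the Relays Have No Buffer

### A. Relays with preemption

Let $W$ be a sum of $h$ independent geometric variables of mean $1/\mu$, independent of everything else. The following benchmark is the version for our model of known results [4]–[6].

**Theorem 1.** *$T_P$ has the law of $\sigma+W$. With common arrivals and link states, $T_b\ge T_P$ for all $b\ge0$.*

*Proof.* In no setting can a new packet be delivered before $N_h\circ\cdots\circ N_1(\sigma)$. In setting P this time is attained, because a relay that has received a new packet forwards one at its next opportunity. The successive waiting times are independent and geometric. ∎

Since $g$ is increasing and 1-Lipschitz,
$$0\le\mathbb E\Delta_b-\mathbb E\Delta_P\le\mathbb E[T_b-T_P]\le \mathbb ET_b-h/\mu.\tag{3}$$

### B. Relays without preemption

Consider setting 0 with all slots after time 0 quiet, and continue the line beyond $R_h$. Let $\sigma_v$ be the first arrival slot after $v$. For $t\ge\sigma_v$, let $Z_v(t)$ be the lowest node occupied by a packet that arrived no later than $\sigma_v$. Put $Z_v(t)=0$ for $t<\sigma_v$. Appendix B proves the following bound.

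**Lemma 2.** *From every initial state, $\mathbb E\,(Z_v(t)-\mu(t-v))^4\le Ct^2$ for $0\le v<t$.*

**Theorem 2.** *Under the standing assumptions,*
$$\mathbb E\Delta_0-\mathbb E\Delta_P\asymp\sqrt h,\qquad \Theta_0\asymp h^{-1/2}.$$

*Proof. Upper bound on the AoI.* Let $y\ge1$ be an integer and $t=\lceil h/\mu\rceil+2y$. Suppose that $|Z_v(t)-\mu(t-v)|<\mu y/2$ for both $v=0$ and $v=y$. Then $h<Z_y(t)<Z_0(t)$. The packet at $Z_y(t)$ therefore arrived in $(\sigma_0,\sigma_y]$ and has left $R_h$. By Lemma 2, the supposition fails with probability at most $C(h+y)^2/y^4$. Hence
$$\Pr\{T_0>\lceil h/\mu\rceil+2y\}\le C(h+y)^2/y^4.\tag{4}$$
Summing over $y\ge\sqrt h$ gives $\mathbb ET_0\le h/\mu+C\sqrt h$. Now apply (3).

*Throughput.* Take $y=\lceil K\sqrt h\rceil$ with $K$ large. With probability at least $1/2$, the supposition holds and $\sigma_y\le2y$. So in the unconditioned system, with probability at least $(1-a)^t/2\ge c$, relay $R_h$ delivers a packet generated in slots $1,\dots,2y$. By stationarity the mean number of such packets is $2y\Theta_0$. Thus $\Theta_0\ge ch^{-1/2}$, and Proposition 1 gives the reverse bound.

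*Lower bound on the AoI.* Let $V\ge\sigma$ be the generation slot of the first new packet to be delivered. With $t=\lceil2h/\mu\rceil$, the same counting gives
$$(1-a)^t\Pr\{V\le n,\ T_0\le t\}\le n\Theta_0\le Cn/\sqrt h .$$
Together with (4), this shows that $\Pr\{V>n\}\ge1/2$ for $n=\lfloor c\sqrt h\rfloor$ with $c$ small.

Now realize the system by giving each packet independent geometric holding times $w_1,\dots,w_h$. Condition on an arrival in slot $v$ and on the trajectories of all earlier packets. Let $e_j$ be the last slot in which an earlier packet leaves $R_j$. The packet of slot $v$ is delivered exactly when
$$v+w_1+\dots+w_{j-1}>e_j\qquad\text{for all }j\le h .$$
This event is increasing in the $w_j$. Increasing events of independent variables are positively correlated (Harris's inequality [18]), so
$$\Pr\{V=v,\ T_0>x\}\ge\Pr\{V=v\}\Pr\{v+W>x\}.$$
Thus $T_0$ stochastically dominates $V+W$, and
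$$\mathbb E\Delta_0-\mathbb E\Delta_P\ge\mathbb E[g(V+W)-g(\sigma+W)].$$
The quantity in brackets is nonnegative. It is at least $cn$ on the event $\{V>n,\ \sigma\le n/2,\ W\le2h/\mu\}$, which has probability at least $1/2-o(1)$. ∎

## IV. Age of Information When the Relays Have Buffers

We need two estimates, proved in Appendices C and D. The first says that a sufficiently sparse stream passes through almost intact. The second bounds the draining time.

**Proposition 2.** *Let $b\ge1$ and $\delta\in(0,1)$. There are $\varepsilon>0$ and $K\ge1$ such that the following holds for large $h$, with $\theta=\varepsilon r_b(h)$. An initially empty cascade with Bernoulli($\theta$) arrivals and no direct link delivers on average at least $(1-\delta)\theta N$ packets in $N$ slots, for every $N\ge Kh$.*

**Proposition 3.** *For $b\ge1$, $\mathbb ET_b\le h/\mu+C\psi_b(h)$.*

**Theorem 3.** *Under the standing assumptions, for $b\ge1$ we have $\Theta_b\asymp r_b(h)$ and*
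$$\mathbb E\Delta_b-\mathbb E\Delta_P\asymp\begin{cases}\sqrt{h\log h},&b=1,\\ h^{b/(b+1)},&b\ge2.\end{cases}$$

*Proof.* The upper bounds follow from Propositions 1 and 3 and (3). For the lower bounds, fix $\delta\in(0,1/5)$ and take $\varepsilon,K,\theta$ from Proposition 2. In quiet slots the arrivals can be thinned to Bernoulli($\theta$). With $N=\lceil Kh\rceil$, (F1) gives $N\Theta_b\ge(1-a)^N(1-\delta)\theta N$, which settles the throughput.

For the AoI, put
$$n=\lceil\kappa\theta h\rceil,\qquad k=\lceil\theta n/4\rceil,$$
where $\kappa>0$ is chosen below. Since $b\ge1$, we have $\theta^2h\to\infty$. Hence $k\to\infty$ and $n/\sqrt h\to\infty$, while $k,n=o(h)$.

*Step 1: many recent particles survive.* Choose a multiple $N$ of $n$ in $[Kh,2Kh]$, and cut slots $1,\dots,N$ into windows of length $n$. By Proposition 2, some window has the property that on average at most $\delta\theta n$ of its arrivals are ever removed. Shift time so that this window is $(-n,0]$. Suppress all arrivals after time 0, which does not affect earlier particles.

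We obtain a comparison cascade that starts empty at some time $-N'\ge-2Kh$. With probability $1-o(1)$ the window has at least $\theta n/2$ arrivals. By Markov's inequality, more than $\theta n/4$ of them are removed with probability at most $4\delta$. So at least $k$ of them are delivered, with probability at least $1-4\delta-o(1)$.

Condition the slots in $(-N',0]$ to be quiet. By (F1), the actual cascade with arrivals after $\sigma$ suppressed dominates the comparison cascade. By Lemma 1, the $k$ survivors are all delivered by time $T_b$.

*Step 2: delivering $k$ particles is slow.* Define
$$L(i,j)=N_j\big(\max\{L(i-1,j),L(i,j-1)\}\big),\qquad L(i,0)=L(0,j)=-n .$$
By induction, the $i$-th survivor cannot leave $R_j$ before $L(i,j)$. By the strong Markov property, the increments
$$w_{ij}=L(i,j)-\max\{L(i-1,j),L(i,j-1)\}$$
are independent geometric variables of mean $1/\mu$. Moreover, $L(k,h)+n$ is the largest sum of the $w_{ij}$ along a monotone lattice path from $(1,1)$ to $(k,h)$.

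Split the $h$ columns into $k-1$ consecutive blocks, each of length at least $\lfloor h/(k-1)\rfloor$. In block $i$, choose whichever of rows $i$ and $i+1$ has the larger sum. The chosen cells lie on a monotone path, so their total $X$ is at most $L(k,h)+n$.

The larger of two independent row sums of length $m$ has mean at least $m/\mu+c\sqrt m$ and variance at most $Cm$. The blocks are independent, so
$$\mathbb EX\ge h/\mu+c_1\sqrt{kh},\qquad\operatorname{Var}X\le Ch,$$
where $c_1$ depends only on $\mu$. Since $kh\ge n^2/(8\kappa)$, the choice $\kappa=c_1^2/128$ makes $c_1\sqrt{kh}\ge4n$. Chebyshev's inequality then gives $L(k,h)\ge h/\mu+2n$ with probability $1-o(1)$.

*Step 3: comparison with preemption.* The two steps give
$$\Pr\{T_b\ge h/\mu+2n\}\ge(1-a)^{2Kh}(1-5\delta),\qquad n\ge\kappa\varepsilon\,\psi_b(h).\tag{5}$$
By Theorem 1, $T_P\le h/\mu+n$ with probability $1-o(1)$. So the nonnegative variable $g(T_b)-g(T_P)$ is at least $cn$ with probability at least $c$. The result follows from (2). ∎

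## V. Comparison of the Relay Settings

We return to the three observations made for one relay in [2]. Since $\psi_{b+1}(h)/\psi_b(h)\to\infty$, Theorems 2 and 3 give the ranking immediately.

**Corollary 1.** *Under the standing assumptions, for each fixed $B$ and all sufficiently large $h$,*
$$\mathbb E\Delta_P<\mathbb E\Delta_0<\mathbb E\Delta_1<\dots<\mathbb E\Delta_B .$$

The distributions also separate.

**Corollary 2.** *Let $P_1=0$ and fix $b>b'\ge0$. The total variation distance between the laws of $\Delta_b$ and $\Delta_{b'}$ tends to 1 as $h\to\infty$. The same holds for $\Delta_b$ and $\Delta_P$.*

*Proof.* Now $\Delta$ has the law of $T$. Put $x=h/\mu+\sqrt{\psi_b(h)\psi_{b'}(h)}$. Since $\delta$ in (5) can be arbitrarily small, $\Pr\{T_b>x\}\to1$. On the other hand, $\mathbb E|T_P-h/\mu|\le C\sqrt h$, and $T_{b'}-T_P$ is nonnegative with mean at most $C\psi_{b'}(h)$. By Markov's inequality, both $T_P$ and $T_{b'}$ exceed $x$ with probability $o(1)$. ∎

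Finally, a buffered cascade benefits from a slower source.

**Corollary 3.** *Let $P_1=0$ and $b\ge1$, and fix $P_2,P_3$. With $p=h^{-1/2}$ we have $\mathbb E\Delta_b\le h/\mu+C\sqrt h$. For each fixed $p_0\in(0,1)$ and large $h$, this is less than the average AoI at $p=p_0$.*

*Proof.* Suppose $\lambda<\mu$, and describe $T_b$ as a draining time by Lemma 1. Given $\sigma=v$, insert Bernoulli($\lambda$) arrivals in slots $1,\dots,v-1$ and make the buffers infinite. By (F1) this can only increase the draining time. It becomes $v$ plus the sojourn time of a typical packet in the stationary system of (F2). Little's law gives
$$\mathbb E\Delta_b\le\frac1\lambda+\frac{h(1-\lambda)}{\mu-\lambda}.$$
Substitute $\lambda=P_2h^{-1/2}$, and compare with Theorem 3 at $p=p_0$. ∎

## VI. Conclusion

For a long cascade of identical relays with a weak or absent direct link, we found the order of the AoI penalty of non-preemption for every fixed buffer size. Without a direct link all settings share the leading term $h/P_3$, and they differ in the next term. Among the non-preemptive settings considered, the bufferless one is best for large $h$, and one buffer place multiplies the penalty by a factor of order $\sqrt{\log h}$. We have not determined the leading constants, the ranking of the variances, or the behavior with unequal relay links.

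## Appendix A. Proof of Proposition 1

Let $d=b+1$. Consider $d+1$ particles moving as in (F3), with no removals and nothing ahead of them. Their gaps form a Markov chain on $\mathbb Z_{\ge0}^d$. Let $p_t(x,y)$ be its transition probabilities, and let $\tau$ be its hitting time of 0. Put $\varphi(\ell)=1$ for $b=0$, $\varphi(\ell)=\log\ell$ for $b=1$, and $\varphi(\ell)=\ell^{b-1}$ for $b\ge2$.

**Lemma 3.** *For all sufficiently large integers $\ell$ and $m$:*

*(a) if $\max_ix_i\le\ell$, then $\Pr_x\{\tau\le2\ell^2\}\ge c/\varphi(\ell)$;*

*(b) if $d=2$, then $\sum_x\Pr_x\{\tau\le m\}\le Cm/\log m$.*

*Proof. Time reversal.* Let $\pi(x)=(1-\mu)^{\#\{i:x_i=0\}}$, and let $\bar x$ denote $x$ with its coordinates reversed. From (1),
$$\pi(x)p_1(x,y)=\sum_{D\in\{0,1\}^{d+1}}\ \prod_{i=0}^d\mu^{D_i}(1-\mu)^{1-D_i}\ \prod_{i=1}^d\mathbf 1\{x_i-D_i=y_i-D_{i-1}\ge0\}.$$
The right side is unchanged by $(x,y)\mapsto(\bar y,\bar x)$. Hence $\pi$ is invariant, and
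$$\pi(x)p_t(x,0)=\pi(0)p_t(0,\bar x).\tag{6}$$

*A lower bound on $p_t$.* Number the particles $0,\dots,d$ from the front, and start them all at 0. Let $B_i(n)$ be the sum of the first $n$ Bernoulli variables of particle $i$. The positions satisfy $X_0=B_0$ and
$$X_i(n)=\min\Big\{B_i(n),\ \min_{1\le u\le n}\big[X_{i-1}(u-1)+B_i(n)-B_i(u)\big]\Big\}.$$
Put $K=3d+2$ and $f_i(n)=(\mu-Ki/\sqrt t)n$. By Donsker's theorem, for large $t$ the event that $|B_i(n)-f_i(n)|\le\sqrt t$ for all $i$ and all $n\le t$ has probability at least $c$. On this event, induction on $i$ gives
$$f_i(n)-(3i+1)\sqrt t\le X_i(n)\le f_i(n)+\sqrt t .$$
The gap vector at time $t$ then lies in $[\sqrt t,2K\sqrt t]^d$. By (6), some $y$ in this box has $p_t(y,0)\ge ct^{-d/2}$. By (F1), $p_t(x,0)$ is nonincreasing in $x$. Therefore
$$p_t(x,0)\ge ct^{-d/2}\qquad\text{whenever }\max_i x_i\le\sqrt t.\tag{7}$$

*An upper bound on returns.* Let $z=1-1/m$ and $u(x)=\sum_tz^tp_t(x,0)$. Then $u\in\ell^2(\pi)$ and $u-zp_1u=\mathbf 1_{\{0\}}$. Taking the inner product with $u$ gives
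$$\pi(0)u(0)=\frac1m\sum_x\pi(x)u(x)^2+\frac z2\sum_{x,y}\pi(x)p_1(x,y)\big(u(x)-u(y)\big)^2 .$$
Let $\mathbf e_i$ be the unit vectors. Each step of the path $x,\ x+\mathbf e_1,\ x+\mathbf e_2,\dots,x+\mathbf e_i$ has probability at least $\mu(1-\mu)^d$. Each transition belongs to at most $d$ such paths. Hence
$$\frac1m\sum_xu(x)^2+\sum_{x,i}\big(u(x+\mathbf e_i)-u(x)\big)^2\le Cu(0).$$
Extend $u$ to $\mathbb Z^d$ evenly in each coordinate, which multiplies the left side by at most $2^d$. Fourier inversion and the Cauchy–Schwarz inequality give
$$u(0)^2\le Cu(0)\int_{[-\pi,\pi]^d}\frac{d\omega}{m^{-1}+|\omega|^2}.$$
Since $z^m\ge1/4$,
$$\sum_{t\le m}p_t(0,0)\le4u(0)\le\begin{cases}C\sqrt m,&d=1,\\ C\log m,&d=2,\\ C,&d\ge3.\end{cases}\tag{8}$$

*The two claims.* By the strong Markov property,
$$\Pr\nolimits_x\{\tau\le2\ell^2\}\sum_{t\le2\ell^2}p_t(0,0)\ge\sum_{t=\ell^2}^{2\ell^2}p_t(x,0).$$
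Now (7) and (8) give (a). Similarly,
$$\Pr\nolimits_x\{\tau\le m\}\sum_{t\le m}p_t(0,0)\le\sum_{t\le2m}p_t(x,0).$$
Multiply by $\pi(x)$ and sum over $x$. The right side becomes $(2m+1)\pi(0)$. For $d=2$, (7) gives $\sum_{t\le m}p_t(0,0)\ge c\log m$. Since $\pi\ge(1-\mu)^2$, this proves (b). ∎

Return to (1) on $\mathbb Z$, and take $b+2$ consecutive particles within $\ell$ nodes. Until one of them is removed, their gaps follow the chain above, except that the front particle may be held up by particles ahead. By (F1) applied to the gaps, this only makes the gaps smaller. A node cannot hold $b+2$ particles. So by Lemma 3(a), one of them is removed within $2\ell^2$ slots with probability at least $c/\varphi(\ell)$.

Let $\rho(t)$ be the mean number of particles per node, which is nonincreasing. Suppose $\rho(t)\ge2(b+2)/\ell$. A block of $\ell$ nodes holding $n$ particles contains at least $n/(b+2)-1$ disjoint groups of the above kind. On average it therefore contains at least one. By shift invariance,
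$$\rho(t+2\ell^2)\le\rho(t)-\frac{c}{\ell\varphi(\ell)}.$$
Thus the density falls from $4(b+2)/\ell$ to $2(b+2)/\ell$ within $C\ell^2\varphi(\ell)$ slots. Summing over dyadic values of $\ell$ gives $\rho(t)\le C/\ell$ for $t\ge C\ell^2\varphi(\ell)$. This is the bound $\rho(t)\le Cr_b(t)$.

For the throughput, let $t=\lfloor h/2\rfloor$. Repeat the stationary contents of $R_1,\dots,R_h$ periodically over $\mathbb Z$. A uniform random shift makes this state shift-invariant, so at time $t$ one period holds on average at most $Chr_b(t)$ particles.

For $t<j\le h$, the actual $Q_j(t)$ equals its periodic counterpart if slots $1,\dots,t$ are quiet, and is zero otherwise. Also, $R_j$ transmits successfully at rate $\mu\Pr\{Q_j\ge1\}\ge\Theta_b$. Hence $(h-t)\Theta_b\le Chr_b(t)$. ∎

## Appendix B. Proof of Lemma 2

After slot $\sigma_v$, the packets defining $Z=Z_v$ form a Markov process of their own. Let $G\in\{1,2,\dots,\infty\}$ be the distance from the last of them to the next one ahead. Call a slot a *contact* if $G=1$ at its start. Put $\ell=\lceil\sqrt t\rceil+1$ and $f(x)=((\ell-x)^+)^2$.

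If $G\ge2$, the last packet is not rejected in this slot. The next value of $G$ is at least $G+S'-S$, where $S,S'$ are independent Bernoulli($\mu$) variables. The expected increase of $f(G)$ is then at most 1.

If $G=1$, then $f(G)$ cannot increase. With probability $\mu(1-\mu)$ the last packet stays and the next one moves, and $f(G)$ drops by at least $2\ell-3\ge\sqrt t$.

So from every state, the number $J$ of contacts in $t$ slots satisfies
$$\mu(1-\mu)\sqrt t\ \mathbb EJ\le\ell^2+t .$$
Thus $\mathbb EJ\le C\sqrt t$. Expanding $J^4$ over ordered quadruples of slots and using the Markov property gives $\mathbb EJ^4\le24(C\sqrt t)^4$.

An increment of $Z$ of size at least $i$ requires successes on the $i$ links starting at node $Z$. It therefore has conditional probability at most $\mu^i$. Outside contacts the increment is exactly Bernoulli($\mu$). Hence, for $t\ge\sigma_v$,
$$Z(t)-Z(\sigma_v)-\mu(t-\sigma_v)$$
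is a martingale plus a term bounded by $CJ$. The martingale increments have bounded fourth moments, so its fourth moment is at most $Ct^2$ by Burkholder's inequality. Finally, $\sigma_v-v$ and $Z(\sigma_v)$ have geometric tails, and for $t<\sigma_v$ the deviation in the lemma is at most $\sigma_v-v$. ∎

## Appendix C. Proof of Proposition 2

Let $\bar Q$ be the stationary system of (F2), with rate $\theta$, on all of $\mathbb Z$. Let $Q$ use the same link states and agree with $\bar Q$ on the nodes $j\le0$. On the nodes $j\ge1$, let $Q$ start empty and have buffer size $b$. Then nodes $1,\dots,h$ of $Q$ form the cascade in the proposition, and $Q\le\bar Q$.

We claim that for $\varepsilon\le1$ and large $h$, the mean number of removals at these nodes in $N\ge h$ slots is at most $C\varepsilon^2\theta N$.

**The case $b\ge2$.** A removal at $j$ requires $\bar Q_j\ge b+1$ and $\bar Q_{j-1}\ge1$. By (F2), the mean number per slot is at most $h(\theta/\mu)^{b+2}\le C\varepsilon^2\theta$.

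**The case $b=1$.** Divide time into periods of $m=\lceil\theta^{-1/3}\rceil\le h$ slots. At the start of a period, split the particles of $\bar Q$ into clusters by cutting at every gap larger than $m$. At the start of each slot of the period, different clusters are at distance at least 2. They therefore evolve separately, and each particle of $Q$ stays on nodes occupied by one cluster.

A removal requires three particles of $Q$ in the same cluster. So clusters of size at most two cause none.

A cluster of size three causes at most one removal, and only if its gap vector visits $(0,1)$ at the start of a slot. From there the gap chain moves to 0 with probability $\mu(1-\mu)$. The cluster's front particle must start in $[1-m,h]$. For a given front position and gap vector, the cluster is present with probability at most $(\theta/\mu)^3$. By Lemma 3(b), these clusters cause on average at most
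$$Ch\theta^3\sum_x\Pr\nolimits_x\{\tau\le m\}\le Ch\theta^3m/\log m$$
removals in the period.

Removals in larger clusters are at most the number of their $\bar Q$-particles that start in $[1-m,h]$. Each such particle belongs to a set of four particles within $3m+1$ consecutive nodes. By (F2), the nodes are independent and $\mathbb E\binom{\bar Q_j}{i}\le C\theta^i$ for $i\le4$. So the mean number of these particles is at most $Chm^3\theta^4$.

The mean number of removals per slot, averaged over a period, is therefore at most
$$Ch\theta^3\Big(\frac1{\log m}+m^2\theta\Big)\le\frac{Ch\theta^3}{\log(1/\theta)}\le C\varepsilon^2\theta .$$
The last step uses $h\theta^2=\varepsilon^2\log h$ and $1/\theta\ge h^{1/3}$. This proves the claim.

On average $\theta N$ particles arrive in $N$ slots, and at most $h\,\mathbb E\bar Q_1\le Ch\theta$ remain in the cascade at the end. The mean number delivered is at least $\theta N(1-C\varepsilon^2-Ch/N)$. Choose $\varepsilon$ small and $K$ large. ∎

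## Appendix D. Proof of Proposition 3

We first bound the delay that particles cause to the last one.

**Lemma 4.** *There is $C_0\ge1$ with the following property. Let particles start at $x_1\le x_2\le\cdots$ and move for $s\ge1$ slots without removals. The final position $x_1(s)$ of the last particle satisfies*
$$\mathbb E\,(x_1+\mu s-x_1(s))^+\le C\sqrt s+\max_{k\le s+1}\big\{C_0\sqrt{ks}-(x_k-x_1)\big\}.$$

*Proof.* Unfolding the rule in (F3) gives
$$x_1(s)=\min_i\,(x_i+\Xi_i).$$
Here $\Xi_i$ is a nondecreasing function of the Bernoulli variables of particles $1,\dots,i$. It does not depend on the starting positions, and it is infinite for $i>s+1$.

Fix $k\le4s$ and put $\nu=\mu(1-\frac14\sqrt{k/s})$. Keep only particles $1,\dots,k$. Start particle $k$ at 0 and thin its Bernoulli variables to mean $\nu$. Start the others behind it, with the stationary gaps of (F2) for rate $\nu$.

The final position $Y$ of particle 1 in this system is at most $\min_{i\le k}\Xi_i$. By (F2), $Y$ is a Binomial$(s,\nu)$ variable minus a sum of $k-1$ independent gaps. Hence
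$$\mathbb EY\ge\mu s-C_1\sqrt{ks},\qquad\operatorname{Var}Y\le Cs .$$
Since $\mathbb E(\mathbb EY-Y-y)^+\le\operatorname{Var}Y/y$ for $y>0$, the variable
$$U_k=\Big(\mu s-(C_1+1)\sqrt{ks}-\min_{i\le k}\Xi_i\Big)^+$$
has mean at most $C\sqrt{s/k}$.

Let $U$ be the sum of the $U_k$ over the powers of two $k\le4s$. Then $\mathbb EU\le C\sqrt s$. For each $i\le s+1$, taking $k\in[i,2i)$ gives
$$\mu s-\Xi_i\le\sqrt2(C_1+1)\sqrt{is}+U .$$
The lemma follows with $C_0=\sqrt2(C_1+1)$. ∎

The maximum in Lemma 4 can be controlled by the mean density alone.

**Lemma 5.** *Let $\eta$ be a shift-invariant random configuration on $\mathbb Z$, with at most $b+1$ particles per node and mean density $\rho$. For $\beta>0$, call an integer interval $I$ heavy if $|I|^2\le\beta\eta(I)$, where $\eta(I)$ counts its particles. Let $M(z)$ be the largest size of a heavy interval containing $z$, or 0 if there is none. Then $\mathbb EM(z)\le3\beta\rho$.*

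*Proof.* Heavy intervals have size at most $L=\beta(b+1)$. Among those meeting $[1,n]$, repeatedly select a longest one disjoint from those already selected. Each of them meets a selected interval $J$ that is at least as long, and so lies in the concentric interval of size $3|J|$. Hence
$$\sum_{z=1}^nM(z)\le3\sum_J|J|^2\le3\beta\,\eta([1-L,n+L]).$$
Take expectations, divide by $n$, and let $n\to\infty$. ∎

Now start with all nodes $j\ge1$ full and no arrivals. Let $Z(t)$ be the lowest occupied node. By Lemma 1 and (F1), $T_b-\sigma$ is stochastically at most the first time at which $Z>h$. Put
$$y(t)=\mathbb E(\mu t-Z(t))^+ .$$

Since $b\ge1$, a node that receives a particle is nonempty at the end of the slot. So $Z$ advances by at most one per slot, and only when the link at $Z$ succeeds. Thus $Z(t)-1$ is at most a Binomial$(t,\mu)$ variable. For $z=\lceil\mu t\rceil$ this gives
$$\mathbb E|Z(t)-z|\le y(t)+C\sqrt t.\tag{9}$$

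Let $\eta$ be the state at time $t\ge2$ of the system started full on all of $\mathbb Z$, with the same link states. It dominates our configuration. By Proposition 1 its density is at most $Cr_b(t)$.

Let $s\in\{t,t+1\}$, and let $x_1=Z(t)\le x_2\le\cdots$ be the positions of our particles at time $t$. Switching off removals from time $t$ onward can only lower $Z(t+s)$. Hence Lemma 4 gives
$$y(t+s)\le y(t)+C\sqrt s+\mathbb EH,\qquad H=\max_{k\le s+1}\big\{C_0\sqrt{ks}-(x_k-x_1)\big\}.\tag{10}$$

Let $k$ attain this maximum, and set $I=\{x_1,\dots,x_1+\lfloor C_0\sqrt{ks}\rfloor\}$. Since $H>0$, the interval $I$ contains at least $k$ particles. Therefore
$$H\le|I|,\qquad |I|^2\le4C_0^2s\,\eta(I).$$
If $|Z(t)-z|\le4|I|$, the smallest interval containing $I$ and $z$ has size at most $5|I|$. It is then heavy for $\beta=100C_0^2s$. So in all cases
$$H\le\tfrac14|Z(t)-z|+M(z).$$
Combining this with (9), (10) and Lemma 5 yields
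$$y(t+s)\le\tfrac54\,y(t)+C\psi_b(t).$$
Since $\psi_b(t+s)\ge\sqrt2\,\psi_b(t)$ and $5/4<\sqrt2$, induction gives $y(t)\le C\psi_b(t)$ for all $t\ge2$.

Finally, from any state $Z$ advances after at most $b+1$ successes on its link. This takes mean time at most $(b+1)/\mu$. With $t=\lceil h/\mu\rceil$,
$$\mathbb ET_b\le\frac1\lambda+t+\frac{b+1}\mu\big(y(t)+1\big)\le\frac h\mu+C\psi_b(h).\qquad∎$$
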